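# COPE: Coin-Orthogonalized Performative Estimation under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In lending, pricing and recommendation, a deployed model changes the data on which it is judged, and the population also changes for unrelated reasons. Existing $\sqrt T$ bounds on performative regret for nonconvex losses assume a fixed base distribution. We remove this assumption. Our algorithm draws two candidate models from any full-information online learner and deploys one of them by a fair coin. For every rank-preserving response and every drift, its regret exceeds the bound of the online learner by $\tilde O(\sqrt{d_E T\log|\mathcal F|})$, where $\mathcal F$ is the class of possible responses and $d_E$ is its eluder dimension. For vector location families we recover the known stationary rate under drift. For scalar location and transformation models with $d$ parameters, we show that the minimax regret against comparators with $S$ segments is $\tilde\Theta(d\sqrt T+\sqrt{SdT})$. We also prove that the general bound fails without rank preservation.

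## 1 Introduction

Predictions often influence what they predict. A credit score affects the terms of a loan and hence the amount repaid, and a pricing rule affects demand. Performative prediction (Perdomo et al., 2020) accounts for this by evaluating each model on the data that its own deployment would produce. That influence is unknown, so the learner has to explore, and Jagadeesan et al. (2022) measure the price of exploration by performative regret.

Repayment and demand also follow the economy and the seasons. When the data move after a new deployment, the learner cannot tell directly whether the deployment was the cause. It cannot ignore the outside drift either, because the drift changes which model is best.

Two kinds of guarantee are available. Those of the first kind use the structure of the response. They give $\sqrt T$ regret for location families without convexity, but need a fixed base distribution. Those of the second kind treat the problem as an adversarial bandit. They allow drift, but without convexity they give $\sqrt{NT}$ regret for $N$ models, or $T^{(d+1)/(d+2)}$ for a $d$-dimensional model class (Auer et al., 2002; Kleinberg, 2004). To our knowledge, it has been open whether the first kind of rate is attainable under arbitrary drift.

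We show that it is, and for far more than location families. Our starting point is the GBOSE algorithm of Chowdhury et al. (2023). To remove an adversarial baseline from a linear bandit, it reduces every round to a fair coin flip between two plausible actions. We use the same experiment. With two candidates there are two potential outcomes, and a hypothesis about the response is a monotone curve relating them. The coin lets us test this curve although we see only one of the outcomes.

The resulting algorithm, Coin-Orthogonalized Performative Estimation (COPE), has the following guarantees.

- For any class $\mathcal F$ of rank-preserving responses, it adds $\tilde O(\sqrt{d_ET\log|\mathcal F|})$ to the regret bound of any full-information learner (Theorem 5). Nothing is assumed about the rate of drift, and the outcomes need not have a density.
- For $m$-dimensional location families with $d$ features, the added term is $\tilde O(\sqrt{d(d+m)T})$ (Theorem 6).
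- The added term does not grow when the best model changes. This yields the minimax switching regret for scalar location and transformation models (Corollary 7 and Proposition 8).

## 2 Preliminaries

Let $\Theta$ be a set of $N$ models and let $T\ge2$. At time $t$ the environment, knowing all earlier rounds, chooses a context $x_t$, a loss function $\ell_t$, and a potential outcome $z_t(\theta)$ for each $\theta\in\Theta$. The loss $\ell_t(\theta,z)$ lies in $[0,1]$ and is $L$-Lipschitz in $z$, with $L\ge1$.

Without seeing these choices, the learner deploys $\theta_t$. It then observes $x_t$, $\ell_t$ and the single outcome $z_t=z_t(\theta_t)$. Writing $c_t(\theta)=\ell_t(\theta,z_t(\theta))$, the performative regret against a sequence of models is

$$
\mathrm{Reg}(\theta^\star_{1:T})=\sum_{t=1}^T \big(c_t(\theta_t)-c_t(\theta_t^\star)\big).
$$

The comparator is thus charged for the outcomes that it would itself have caused. If the $c_t$ are uniformly Lipschitz on a bounded subset of $\mathbb R^d$, a net reduces that set to a finite $\Theta$ with $\log N=\tilde O(d)$. Here $\tilde O$ hides logarithmic factors.

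**Assumption 1 (fixed response).** There is an unknown map $f^*$ such that $z_t(\theta')=f^*(x_t,\theta,\theta',z_t(\theta))$ for all $t,\theta,\theta'$.

This holds whenever $z_t(\theta)=g(x_t,\theta,\xi_t)$ for a fixed $g$ that is invertible in the base value $\xi_t$. The sequence $\xi_t$ is unobserved and carries the drift. Using the same $\xi_t$ for all models is only a coupling. It affects neither the law of the observations nor the expected loss of any model.

We call $q=(x,\theta,\theta',z)$ a query, and write $\mathcal Q$ for the set of queries that can occur.

**Assumption 2 (rank preservation).** Outcomes lie in $[0,1]$. The learner knows a finite class $\mathcal F$ of maps into $[0,1]$, each nondecreasing in $z\in[0,1]$. Some $f^\circ\in\mathcal F$ satisfies $|f^\circ-f^*|\le1/T$ on $\mathcal Q$.

In words, a deployment may move different individuals by different amounts, but it does not reverse the order of individuals with the same context. The tolerance $1/T$ allows $\mathcal F$ to be a net of an infinite class.

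A sequence $(q_1,f_1),\dots,(q_n,f_n)$ in $\mathcal Q\times\mathcal F$ is *$\alpha$-eluding* if, for every $i$,

$$
|f_i(q_i)-f^*(q_i)|>\alpha
\qquad\text{and}\qquad
\sum_{j<i}\big(f_i(q_j)-f^*(q_j)\big)^2\le\alpha^2 .
$$

Let $d_E\ge1$ bound the length of all such sequences with $\alpha\ge1/T$. This is the eluder dimension of Russo and Van Roy (2013), centered at the truth as in Foster et al. (2021). The algorithm does not need to know it.

Finally, a *base learner* maps past loss vectors $\hat c_1,\dots,\hat c_{t-1}\in[0,1]^\Theta$ to a distribution $p_t$ on $\Theta$. We suppose that for all loss vectors and all comparators,

$$
\sum_t\big(\langle p_t,\hat c_t\rangle-\hat c_t(\theta^\star_t)\big)\le \mathrm{Reg}_0(\theta^\star_{1:T}).
$$

For example, run Fixed Share (Herbster and Warmuth, 1998) tuned for $1,2,4,\dots$ segments, and combine the copies by exponential weights. This gives

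$$
\mathrm{Reg}_0(\theta^\star_{1:T})=O\big(\sqrt{ST\log(NT)}\big)\tag{1}
$$

simultaneously for every $S$ and every comparator with $S$ constant segments.

## 3 Related Works

The closest work is Jagadeesan et al. (2022). For location families, whose performative risk was studied by Miller et al. (2021), they obtain regret of order $\sqrt{d(d+m)T}$ up to logarithms, without convexity. Their base samples come from one fixed zero-mean sub-Gaussian distribution. Theorem 6 attains this order when the distribution and its mean may change in every round. Theorem 5 covers nonlinear responses, and we do not know of an earlier bound of its form even for a fixed unknown base distribution. Describing performativity by push-forward maps, as we do, follows Cyffers et al. (2024).

Wood et al. (2022) and Cutler et al. (2023) track performatively stable points under drift, using strong convexity. Stable points need not minimize performative risk. Lee and Zrnic (2026) combine a performative map with a changing exogenous distribution, and bound regret against moving stable and optimal points. Their model differs from ours, so the bounds are not directly comparable. When $c_t$ is convex in $\theta$, bandit convex optimization already gives $\mathrm{poly}(d)\sqrt T$ regret (Bubeck et al., 2017; Lattimore, 2020).

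In semiparametric bandits, Greenewald et al. (2017) and Krishnamurthy et al. (2018) remove an additive baseline by randomizing and centering. The latter also show that deterministic learners suffer linear regret. Chowdhury et al. (2023) show that a fair coin between the two most distant surviving actions suffices for any number of arms, and Kirschner and Krause (2021) use a related two-point reduction. In all these problems the baseline does not affect which action is best. In ours it does, so we filter responses instead of actions and take the pair from an online learner. Cassel et al. (2022) likewise pass optimistic losses to an online learner, for an unknown linear map with i.i.d. noise.

Rank preservation is a classical identifying assumption in causal inference (Doksum, 1974; Chernozhukov and Hansen, 2005; Athey and Imbens, 2006), and imputation by matching quantiles comes from that literature. We select our predictor by a minimax argument, in the manner of defensive forecasting (Vovk et al., 2005) and exploration by optimization (Lattimore and György, 2021). Our tests are two-sample bets (Shekhar and Ramdas, 2024). The new technical step is Lemma 2, which turns such bets into a fast prediction bound for outcomes that are never observed.

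## 4 Proposed Method

### 4.1 Algorithm

Set

$$
\varepsilon=\frac1T,\quad K=\lceil\log_2T\rceil+2,\quad \Lambda=\log\frac{3|\mathcal F|}{\delta},\quad \lambda=\frac{\Lambda}{KT},\quad \beta=2048\Lambda .
$$

Let $\mathcal Y=\{0,\varepsilon,\dots,1\}$, and let $[z]$ denote $z$ rounded down to $\mathcal Y$.

**The two-point experiment.** In round $t$ we draw candidates $\theta_t^0,\theta_t^1$ independently from $p_t$. We then draw a fair bit $I_t$ and deploy $\theta_t^{I_t}$. Define

$$
q_t=(x_t,\theta^0_t,\theta^1_t,z_t(\theta_t^0)),\qquad s_t=\big([f(q_t)]\big)_{f\in\mathcal F},\qquad y_t=[z_t(\theta_t^1)].
$$

The vector $s_t$ lists every hypothesis's prediction of $y_t$. Both are fixed before the coin is flipped. We observe $s_t$ if $I_t=0$ and $y_t$ if $I_t=1$. Assumptions 1 and 2 give

$$
|s_{t,f^\circ}-y_t|\le\varepsilon. \tag{2}
$$

The possible values of $s_t$ form the set

$$
\mathcal S_t=\big\{\big([f(x_t,\theta_t^0,\theta_t^1,z)]\big)_{f\in\mathcal F}: z\in[0,1]\big\}.
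$$

By monotonicity, $\mathcal S_t$ is a chain in the coordinatewise order, with at most $|\mathcal F|T+1$ elements.

**Predicting the missing outcome.** We keep a distribution $\pi_t$ on $\mathcal F$. In each round we choose

- a predictor $\hat y:\mathcal S_t\to[0,1]$,
- an uncertainty level $v:\mathcal S_t\to[1,2^K]$, and
- for each $f$, bets $a_f:\mathcal S_t\to[0,\frac12]$ and $b_f:\mathcal Y\to[0,\frac12]$.

Write

$$
A_f(s)=\frac1{1+a_f(s)}+\frac{(s_f-\hat y(s))^2}{256\,v(s)},\qquad C_f(y)=\frac1{1-b_f(y)} .
$$

For all $s\in\mathcal S_t$ and $y\in\mathcal Y$, we require

$$
a_f(s)\le b_f(y)\quad\text{for every $f$ with } |s_f-y|\le\varepsilon, \tag{3}
$$

$$
\sum_f\pi_t(f)\big(A_f(s)+C_f(y)\big)+\lambda v(s)\le2+4K\lambda. \tag{4}
$$

Condition (3) says that betting against a correct hypothesis has no expected profit. Together, (3) and (4) form a convex program of size polynomial in $|\mathcal F|$ and $T$. We take its solution of least norm. The program does not depend on $I_t$ or on the observed outcome.

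**Algorithm 1: COPE**

Initialize $\pi_1$ to be uniform on $\mathcal F$. For $t=1,\dots,T$:

1. Filter the responses, using $\mathcal F$ itself if the following set is empty:
$$
\mathcal F_t=\Big\{f\in\mathcal F:\sum_{\tau<t:\,I_\tau=0}\frac{(s_{\tau,f}-\hat y_\tau)^2}{v_\tau}\le\beta\Big\}.
$$
2. Draw $\theta^0_t,\theta^1_t\sim p_t$ and the bit $I_t$. Deploy $\theta_t=\theta_t^{I_t}$ and observe $x_t,\ell_t,z_t$.
3. Give the base learner the optimistic losses
$$
\hat c_t(\theta)=\inf_{f\in\mathcal F_t}\ell_t\big(\theta,f(x_t,\theta_t,\theta,z_t)\big).
$$
4. Solve (3)–(4). If $I_t=0$, record $\hat y_t=\hat y(s_t)$ and $v_t=v(s_t)$, and set $m_t(f)=A_f(s_t)$. Otherwise set $m_t(f)=C_f(y_t)$.
5. Update $\pi_{t+1}(f)\propto\pi_t(f)m_t(f)$.

### 4.2 Proof of the Regret Bound

For $q=(x_t,\theta,\theta',z_t(\theta))$, define the widths

$$
w_t(\theta,\theta')=\sup_{f\in\mathcal F_t}|f(q)-f^*(q)|,\qquad w_t=w_t(\theta_t^0,\theta_t^1).
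$$

The first lemma shows that only the width at the sampled pair matters. It applies to any nonempty sets $\mathcal F_t$ determined by earlier rounds. It also applies to vector outcomes, with $|\cdot|$ the Euclidean norm.

**Lemma 1.** Outside an event of probability $\delta/3$, the following holds. If every $\mathcal F_t$ contains a map within $\varepsilon$ of $f^*$ on $\mathcal Q$, then for all comparators,

$$
\mathrm{Reg}(\theta^\star_{1:T})\le \mathrm{Reg}_0(\theta^\star_{1:T})+2L\sum_{t:\,I_t=0}w_t+L+3\sqrt{2T\log(3/\delta)}.
$$

*Proof.* Put $\bar w_t(\theta,\theta')=\min\{1,Lw_t(\theta,\theta')\}$. For every $\theta$, the Lipschitz condition gives

$$
c_t(\theta)-\bar w_t(\theta_t,\theta)\le\hat c_t(\theta)\le c_t(\theta)+L\varepsilon. \tag{5}
$$

Define

$$
D_t=c_t(\theta_t)-\langle p_t,c_t\rangle+\sum_\theta p_t(\theta)\bar w_t(\theta_t,\theta)-2\cdot\mathbf 1\{I_t=0\}\,\bar w_t(\theta^0_t,\theta_t^1).
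$$

Condition on the past and on the environment's choices at time $t$. Then $\theta_t\sim p_t$. The third term and the subtracted fourth term both have mean $\mathbb E_{\theta,\theta'\sim p_t}\bar w_t(\theta,\theta')$. So $D_t$ is a martingale difference with $|D_t|\le3$. By Azuma's inequality, $\sum_tD_t\le3\sqrt{2T\log(3/\delta)}$ with probability at least $1-\delta/3$.

By (5),

$$
c_t(\theta_t)-c_t(\theta_t^\star)\le D_t+2Lw_t\mathbf 1\{I_t=0\}+\langle p_t,\hat c_t\rangle-\hat c_t(\theta_t^\star)+L\varepsilon .
$$

Summing over $t$ proves the lemma. ∎

The next lemma is where monotonicity is used. A bet against a rank discrepancy $h$ earns order $h^2$. The squared imputation error can be much larger, since near a gap in the outcome distribution the same discrepancy causes a constant error with probability $h$. The level $v$ discounts these errors, and monotonicity keeps the mean of $v$ logarithmic.

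**Lemma 2.** The program (3)–(4) is feasible in every round.

*Proof.* The choices that satisfy (3) and the range constraints form a nonempty compact convex set. The left side of (4) is continuous and convex on this set, and it is a sum of a function of $s$ and a function of $y$. By the minimax theorem, it suffices to fix laws $P_0$ on $\mathcal S_t$ and $P_1$ on $\mathcal Y$, and to satisfy (4) in expectation under $s\sim P_0$ and $y\sim P_1$.

*Choice of bets.* Let $h_f\in[0,1]$ be the maximum of $0$ and all the numbers

$$
P_0(s_f\le\eta)-P_1(y\le\eta+\varepsilon),\qquad P_0(s_f\ge\eta)-P_1(y\ge\eta-\varepsilon),\qquad\eta\in\mathcal Y .
$$

If $h_f=0$, set $a_f=b_f=0$. Otherwise let $E_0,E_1$ be a pair of events attaining the maximum, and set

$$
a_f=\frac{h_f}8\mathbf 1_{E_0},\qquad b_f=\frac{h_f}8\mathbf 1_{E_1}.
$$

If $s\in E_0$ and $|s_f-y|\le\varepsilon$, then $y\in E_1$. Hence (3) holds. On $[0,\frac12]$ we have $1/(1+a)\le1-a+a^2$ and $1/(1-b)\le1+b+2b^2$. Therefore

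$$
\mathbb E\frac1{1+a_f(s)}+\mathbb E\frac1{1-b_f(y)}\le2-\frac{h_f^2}8+\frac{3h_f^2}{64}\le2-\frac{h_f^2}{16}. \tag{6}
$$

*Matching quantiles.* Let $U$ be uniform on $(0,1)$. Since $\mathcal S_t$ is a chain, there is a coordinatewise nondecreasing map $s(\cdot)$ with $s(U)\sim P_0$. Take also a nondecreasing map $\rho$ with $\rho(U)\sim P_1$. Extend it by $\rho=0$ on $(-\infty,0]$ and $\rho=1$ on $[1,\infty)$.

We claim that for all $u\in(0,1)$ and $r>h_f$,

$$
\rho(u-r)-\varepsilon\le s_f(u)\le\rho(u+r)+\varepsilon. \tag{7}
$$

Put $\eta=s_f(u)$. Monotonicity gives $P_0(s_f\le\eta)\ge u$ and $P_0(s_f\ge\eta)\ge1-u$. If $\rho(u-r)>\eta+\varepsilon$, then $u-r>0$ and $P_1(y\le\eta+\varepsilon)\le u-r$. If $\rho(u+r)<\eta-\varepsilon$, then $u+r<1$ and $P_1(y\ge\eta-\varepsilon)\le1-u-r$. Either case forces $h_f\ge r$, which proves (7).

Let $\omega_r(u)=\rho(u+r)-\rho(u-r)$. The function $\rho$ increases by a total of one, so $\int_{\mathbb R}\omega_r=2r$. Together with (7), this gives

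$$
\mathbb E\,\omega_r(U)\le2r\ \ \text{ for all } r>0,\qquad |s_f(u)-\rho(u)|\le\omega_r(u)+\varepsilon\ \ \text{ for }r>h_f. \tag{8}
$$

*Choice of predictor and level.* Let $\mathcal R=\{2^{1-k}:0\le k<K\}$. Its largest element is $2$ and its smallest is at most $\varepsilon$. Define

$$
\tilde v(u)=1+\sum_{r\in\mathcal R}\frac{\omega_r(u)}r .
$$

Then $1\le\tilde v\le2^K$, and $\mathbb E\tilde v(U)\le1+2K\le3K$ by (8).

For each $f$, let $r$ be the smallest element of $\mathcal R$ that exceeds $h_f$. Then $r^2\le4h_f^2+\varepsilon^2$. Since $\omega_r^2/\tilde v\le r\omega_r$, (8) yields

$$
\mathbb E\frac{(s_f(U)-\rho(U))^2}{\tilde v(U)}\le2r\,\mathbb E\omega_r(U)+2\varepsilon^2\le4r^2+2\varepsilon^2\le16h_f^2+6\varepsilon^2. \tag{9}
$$

Set $\hat y(s)=\mathbb E[\rho(U)\mid s(U)=s]$ and $v(s)=\mathbb E[\tilde v(U)\mid s(U)=s]$, with arbitrary admissible values where $P_0(s)=0$. The function $(\hat y,v)\mapsto(s_f-\hat y)^2/v$ is jointly convex. By Jensen's inequality, the bound (9) also holds for $\hat y$ and $v$.

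Adding (6) to $1/256$ times (9) cancels the terms in $h_f^2$. The expected left side of (4) is therefore at most $2+\varepsilon^2+3K\lambda$. This is at most $2+4K\lambda$, because $K\lambda=\Lambda/T\ge\varepsilon^2$. ∎

For the analysis, let $v_t=v(s_t)$ in every round, whether or not $s_t$ is observed.

**Lemma 3.** With probability at least $1-2\delta/3$,

$$
\sum_{t:\,I_t=0}\frac{(s_{t,f^\circ}-\hat y_t)^2}{v_t}\le\beta
\qquad\text{and}\qquad
\sum_{t=1}^Tv_t\le8KT .
$$

In particular, $f^\circ\in\mathcal F_t$ for all $t$.

*Proof.* Let $\mathbb E_t$ condition on everything before the coin $I_t$, including the potential outcomes and the two candidates. This fixes $s_t$, $y_t$ and the solution of the program.

Let $Z_t=\sum_f\pi_t(f)m_t(f)$. Since the coin is fair, (4) gives

$$
\mathbb E_tZ_t\le1+2K\lambda-\lambda v_t/2\le\exp(2K\lambda-\lambda v_t/2).
$$

Let $G_t=1+a_{f^\circ}(s_t)$ if $I_t=0$, and $G_t=1-b_{f^\circ}(y_t)$ if $I_t=1$. By (2) and (3), $\mathbb E_tG_t\le1$.

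By Markov's inequality, with probability at least $1-2\delta/3$,

$$
\prod_tZ_te^{\lambda v_t/2-2K\lambda}\le\frac3\delta
\qquad\text{and}\qquad
\prod_tG_t\le\frac3\delta. \tag{10}
$$

The update of $\pi_t$ telescopes to

$$
\prod_tZ_t=\frac1{|\mathcal F|}\sum_f\prod_tm_t(f)\ge\frac1{|\mathcal F|}\prod_tm_t(f^\circ).
$$

Let $e_t=(s_{t,f^\circ}-\hat y_t)^2/v_t$ if $I_t=0$, and $e_t=0$ otherwise. Then $e_t\in[0,1]$, and for either value of the coin,

$$
m_t(f^\circ)G_t\ge1+e_t/256\ge e^{e_t/512}.
$$

Multiplying the two inequalities in (10) and taking logarithms gives

$$
\frac1{512}\sum_te_t+\frac\lambda2\sum_tv_t\le\log|\mathcal F|+2\log\frac3\delta+2K\lambda T\le4\Lambda .
$$

Both sums are nonnegative, so both claims follow. ∎

**Proposition 4.** On the event of Lemma 3,

$$
\sum_{t:\,I_t=0}w_t\le1+Kd_E+24K\sqrt{d_E\beta T}.
$$

*Proof.* All sums below run over rounds in which the coin is $0$. For each such round, pick $f_t\in\mathcal F_t$ attaining $w_t$. Rounding and Assumption 2 give

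$$
|f_t(q_\tau)-f^*(q_\tau)|\le|s_{\tau,f_t}-\hat y_\tau|+|\hat y_\tau-s_{\tau,f^\circ}|+2\varepsilon .
$$

Both $f_t$ and $f^\circ$ pass the filter, and $v_\tau\ge1$. Hence

$$
\sum_{\tau<t}\frac{(f_t(q_\tau)-f^*(q_\tau))^2}{v_\tau}\le\big(2\sqrt\beta+2\varepsilon\sqrt T\big)^2\le9\beta. \tag{11}
$$

Partition the rounds into $K$ groups so that $2^{k-1}\le v_t\le2^k$ in group $k$, and let $n_k$ be the size of that group. For $t$ in group $k$, (11) shows that the squared errors of $f_t$ on earlier rounds of the group sum to at most $\gamma_k=9\beta2^k$.

We now apply the counting argument of Russo and Van Roy (2013). Fix $\alpha\ge\varepsilon$ and process, in time order, the rounds of group $k$ with $w_t>\alpha$. Put round $t$ in the first bucket on whose current members the squared errors of $f_t$ sum to at most $\alpha^2$. Every bucket is an $\alpha$-eluding sequence, so it has at most $d_E$ members. A round skips at most $\gamma_k/\alpha^2$ buckets. So at most $d_E(1+\gamma_k/\alpha^2)$ rounds of the group have $w_t>\alpha$.

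Integrating over $\alpha\in[0,1]$, the widths in group $k$ sum to at most

$$
n_k\varepsilon+d_E+\int_0^\infty\min\{n_k,d_E\gamma_k/\alpha^2\}\,d\alpha
=n_k\varepsilon+d_E+6\sqrt{d_E\beta2^kn_k}.
$$

Finally, by Cauchy–Schwarz and Lemma 3,

$$
\sum_k\sqrt{2^kn_k}\le\Big(2K\sum_tv_t\Big)^{1/2}\le4K\sqrt T .
$$

Summing over the groups proves the bound. ∎

**Theorem 5.** Under Assumptions 1 and 2, with probability at least $1-\delta$, COPE satisfies, simultaneously for all comparator sequences,

$$
\mathrm{Reg}(\theta^\star_{1:T})\le \mathrm{Reg}_0(\theta^\star_{1:T})+O\Big(L\log T\,\sqrt{d_ET\log(3|\mathcal F|/\delta)}\Big).
$$

*Proof.* Combine Lemma 1, Lemma 3 and Proposition 4. If $d_E\le T$, then $Kd_E\le K\sqrt{d_ET}$. Otherwise use $\sum_tw_t\le T\le\sqrt{d_ET}$ directly. ∎

The theorem extends to vector outcomes whose $m$ coordinates each satisfy Assumptions 1 and 2. Run one filter per coordinate, with the same pair and coin and with confidence $\delta/m$. The width of the product of the filtered sets is at most the sum of their widths, so the added term is summed over coordinates.

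For location families, the orthogonalized ridge estimator of GBOSE gives a better dependence on $m$.

**Theorem 6.** Let $z_t(\theta)=\xi_t+M\phi(x_t,\theta)\in\mathbb R^m$, where $\phi\in\mathbb R^d$ is known, $\|\phi\|\le1$, and $M$ is unknown with $\|M\|_{\rm op}\le1$. Given the past and $x_t$, let $\xi_t$ have any law that is $1$-sub-Gaussian about a mean of norm at most $1$. Then steps 2 and 3 of COPE, with the sets $\mathcal F_t$ defined below, satisfy with probability at least $1-\delta$, for all comparators,

$$
\mathrm{Reg}(\theta^\star_{1:T})\le \mathrm{Reg}_0(\theta^\star_{1:T})+\tilde O\big(L\sqrt{d(d+m)T}\big).
$$

*Proof.* Put $\sigma_t=2I_t-1$ and $\phi_t^i=\phi(x_t,\theta^i_t)$. Let $X_t=(\phi^1_t-\phi_t^0)/2$ and $\bar\phi_t=(\phi^1_t+\phi^0_t)/2$. Then

$$
\sigma_tz_t=MX_t+\zeta_t,\qquad\zeta_t=\sigma_t(\xi_t+M\bar\phi_t).
$$

Condition on the past, on $x_t$ and on the pair. For a unit vector $e$ and a real number $r$, the fair sign gives

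$$
\mathbb E\exp(r\langle e,\zeta_t\rangle)\le\cosh(2r)\,e^{r^2/2}\le e^{5r^2/2}.
$$

Define $B_t=I+\sum_{\tau\le t}X_\tau X_\tau^\top$ and $\hat M_t=\big(\sum_{\tau\le t}\sigma_\tau z_\tau X_\tau^\top\big)B_t^{-1}$. For noise with the conditional bound above, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta'$, for all $t$,

$$
\Big\|\sum_{\tau\le t}X_\tau\langle e,\zeta_\tau\rangle\Big\|_{B_t^{-1}}^2\le5\big(\log\det B_t+2\log(1/\delta')\big).
$$

Apply this to a $\frac12$-net of the unit sphere with at most $5^m$ points. Since $(\hat M_t-M)B_t^{1/2}=(\sum_{\tau\le t}\zeta_\tau X_\tau^\top-M)B_t^{-1/2}$, with probability at least $1-\delta/2$ we have, for all $t$,

$$
\|(\hat M_t-M)B_t^{1/2}\|_{\rm op}\le\gamma:=1+2\sqrt{5\big(d\log(1+T)+2m\log5+2\log(2/\delta)\big)} .
$$

Let $\mathcal F_t$ consist of the maps $z+M'(\phi(x,\theta')-\phi(x,\theta))$ with $\|(M'-\hat M_{t-1})B_{t-1}^{1/2}\|_{\rm op}\le\gamma$. On this event, $f^*\in\mathcal F_t$ and $w_t\le4\gamma\|X_t\|_{B_{t-1}^{-1}}$.

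The elliptical potential lemma from the same paper gives $\sum_t\|X_t\|^2_{B_{t-1}^{-1}}\le2d\log(1+T)$. Hence $\sum_tw_t\le4\gamma\sqrt{2dT\log(1+T)}$, and Lemma 1 completes the proof. ∎

## 5 Examples and Lower Bounds

We evaluate Theorem 5 on two scalar families. In both, the parameters range over a known set, and parameters and features have norm at most $H$ on the outcome range. Units are chosen so that every candidate response maps $\mathcal Q$ into $[0,1]$. Elsewhere we clip it to $[0,1]$.

**Transformation models** (Hothorn et al., 2014). The outcome $z_t(\theta)$ solves $\langle\mu^*,\psi(x_t,\theta,z)\rangle=\xi_t$, where $\psi\in\mathbb R^d$ is known. For each candidate $\mu$, the function $z\mapsto\langle\mu,\psi(x,\theta,z)\rangle$ has slope in $[1,\kappa]$ on $\mathbb R$. Scalar location families are a special case with $\kappa=1$.

**Location-scale families.** Here $z_t(\theta)=\langle\nu^*,\phi(x_t,\theta)\rangle\xi_t+\langle\mu^*,\phi(x_t,\theta)\rangle$, where $\phi\in\mathbb R^d$ is known. All candidate scales $\langle\nu,\phi\rangle$ lie in $[1/\kappa,1]$.

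**Corollary 7.** Let $\Gamma=L\kappa d\sqrt T$ for transformation models, and $\Gamma=L\kappa d^{3/2}\sqrt T$ for location-scale families. Use the base learner in (1).

(a) With high probability, for every $S$, the regret against all comparators with $S$ segments is $\tilde O(\Gamma+\sqrt{ST\log N})$.

(b) Suppose the rounds are drawn independently from laws fixed in advance. Let $\mathrm{PR}_t(\theta)=\mathbb Ec_t(\theta)$ and $V=\sum_{t<T}\max_\theta|\mathrm{PR}_{t+1}(\theta)-\mathrm{PR}_t(\theta)|$. Then

$$
\mathbb E\sum_t\Big(\mathrm{PR}_t(\theta_t)-\min_\theta\mathrm{PR}_t(\theta)\Big)=\tilde O\Big(\Gamma+\sqrt{T\log N}+(V\log N)^{1/3}T^{2/3}\Big).
$$

The algorithm needs to know neither $S$ nor $V$.

**Proposition 8.** Let $\Theta=\{\pm1\}^d$, and let $T\ge\max\{d^2,Sd\}$ exceed an absolute constant. For every learner there is a scalar location family with $L=1$ on which the expected regret against some comparator with at most $S$ segments is

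$$
\Omega\big(d\sqrt{T/\log T}+\sqrt{SdT}\big).
$$

Hence, in this range of $T$, for constant $L,\kappa$ and $\log N$ of order $d$, the minimax regret of scalar location and transformation models is $\tilde\Theta(d\sqrt T+\sqrt{SdT})$. These examples have $d_E=\tilde O(d)$ and $\log|\mathcal F|=\tilde O(d)$, so they attain the added term of Theorem 5 up to logarithms.

The last result shows that monotonicity cannot be replaced by invertibility, even without drift.

**Proposition 9.** For every $T$ there is a family of instances that satisfies all our assumptions except monotonicity, with $N=|\mathcal F|=2T$, $L=3$ and $d_E=O(\log^2T)$. Its responses are bijections and its rounds are i.i.d. Every learner has expected regret at least $T/2$ against a fixed model on one of these instances.

The proofs of these three statements are in the supplementary material.

## 6 Conclusion

A fair coin between two candidate deployments separates a rank-preserving performative response from arbitrary drift. Performative regret then reduces to ordinary online learning plus one additive term, which is optimal up to logarithms for scalar location and transformation models.

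Our results are statistical, and we report no experiments. The general algorithm enumerates $\Theta$ and $\mathcal F$. We have not shown that the factor $\kappa$, or the $d^{3/2}$ for location-scale families, is necessary. Nonlinear responses that mix several outcome coordinates also remain open.

# Supplementary Materials

## A Proofs

### A.1 Proof of Corollary 7

We first record a standard bound on $d_E$. Suppose there are vectors $\Delta_f,u_q\in\mathbb R^p$, of norm at most $H'$, such that on $\mathcal Q$

$$
\frac{|\langle\Delta_f,u_q\rangle|}\kappa\le|f(q)-f^*(q)|\le|\langle\Delta_f,u_q\rangle|. \tag{12}
$$

For an $\alpha$-eluding sequence of length $n$, put $B_i=(\alpha/H')^2I+\sum_{j<i}u_{q_j}u_{q_j}^\top$. Then $\|\Delta_{f_i}\|_{B_i}^2\le2\kappa^2\alpha^2$, so Cauchy–Schwarz gives $\|u_{q_i}\|^2_{B_i^{-1}}\ge1/(2\kappa^2)$. Comparing determinants,

$$
\big(1+1/(2\kappa^2)\big)^n\le\big(1+nH'^4/\alpha^2\big)^p .
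$$

Since $\alpha\ge1/T$, it follows that $d_E=\tilde O(\kappa^2p)$.

Below, fix $q=(x,\theta,\theta',z)\in\mathcal Q$ and write $z'=f^*(q)$.

*Transformation models.* The value $f_\mu(q)$ is defined by

$$
\langle\mu,\psi(x,\theta',f_\mu(q))\rangle=\langle\mu,\psi(x,\theta,z)\rangle,
$$

and it is nondecreasing in $z$. Let $u_q=\psi(x,\theta',z')-\psi(x,\theta,z)$, so that $\langle\mu^*,u_q\rangle=0$. The slope bounds give (12) with $\Delta_f=\mu-\mu^*$ and $p=d$. By (12), a $1/(2HT)$-net of the parameters satisfies Assumption 2, and it has $\log|\mathcal F|=\tilde O(d)$.

*Location-scale families.* Let $\varsigma,\varsigma'$ be a candidate's scales at $\theta,\theta'$, and let $l,l'$ be its locations. Then $f(q)=l'+\varsigma'(z-l)/\varsigma$, which is increasing in $z$. Moreover,

$$
\kappa\varsigma\,(f(q)-z')=\kappa\big(\varsigma'(z-l)-\varsigma(z'-l')\big).
$$

The right side is linear in $(\nu,\nu\otimes\mu)$ and vanishes at the true parameters. Since $\kappa\varsigma\in[1,\kappa]$, (12) holds with $p=d+d^2$, where $\Delta_f$ is the difference between $(\nu,\nu\otimes\mu)$ and its true value. A net of the $2d$ parameters at scale $1/\mathrm{poly}(\kappa,H,T)$ satisfies Assumption 2 and has $\log|\mathcal F|=\tilde O(d)$.

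Theorem 5 and (1) now give part (a).

For part (b), take $\delta=1/T$. Divide time into blocks of length $b\le T$, and in each block compare with the minimizer of that block's first risk. The total risk of this comparator is within $2(b-1)V$ of $\sum_t\min_\theta\mathrm{PR}_t(\theta)$. It has at most $2T/b$ segments, so $\mathrm{Reg}_0=O(T\sqrt{\log(NT)/b})$. Choosing

$$
b=\min\Big\{T,\ \big\lceil(T^2\log(NT)/V^2)^{1/3}\big\rceil\Big\}
$$

gives the claim. ∎

### A.2 Proof of Proposition 8

It suffices to force each of the two terms separately.

*First term.* Consider linear bandits with actions $[-1,1]^d$, standard Gaussian noise, and a parameter in $\{\pm T^{-1/2}\}^d$. By Theorem 24.1 of Lattimore and Szepesvári (2020), every policy has expected regret at least $e^{-2}d\sqrt T/8$ for some parameter. The optimum is a vertex, so the same holds on $\Theta$.

Let $C=6+2\sqrt{6\log T}$ and

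$$
z_t(\theta)=\frac12+\frac{\xi_t+\langle\mu^*,\theta\rangle}C,\qquad\ell_t(\theta,z)=z,
$$

with independent standard Gaussian $\xi_t$. Extend the learner arbitrarily to observations outside $[0,1]$. This is the bandit above, with its regret divided by $C$.

With probability at least $1-2/T^2$, all $|\xi_t|\le\sqrt{6\log T}$. Since $T\ge d^2$, all outcomes and all candidate imputations then lie in $[0,1]$. The noise cancels in the regret, which is always at most $2T/C$. So the complementary event contributes at most $4/(CT)$ to its expectation. Some fixed bounded sequence $(\xi_t)$ therefore forces expected regret $\Omega(d\sqrt{T/\log T})$.

*Second term.* Take no performative effect. Use $S$ segments, each consisting of $d$ blocks of length $n=\lfloor T/(Sd)\rfloor$, and give any remaining rounds zero loss. In the $i$th block of a segment, let the loss be $(1+\chi_t\theta(i))/2$, where $\theta(i)$ is the $i$th coordinate and the $\chi_t$ are independent fair signs.

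Every learner has expected loss $n/2$ per block. The best comparator with $S$ segments has expected loss $n/2-\frac12\mathbb E|\chi_1+\dots+\chi_n|$ per block. The expected regret is thus $\Omega(Sd\sqrt n)=\Omega(\sqrt{SdT})$, and some fixed sign sequence attains it. ∎

### A.3 Proof of Proposition 9

Let $\Theta=\{1,\dots,N\}$ with $N=2T$. Identify a pair of bits $(b_1,b_2)$ with the outcome $(2b_1+b_2)/3$. The loss is $3z-1$ clipped to $[0,1]$, which equals $b_1$ on these four outcomes.

Fix a binary matrix $(r_{ij})$ and put $g_i(j)=(\mathbf 1\{j=i\},r_{ij})$. With $\oplus$ denoting addition modulo two, instance $i$ has

$$
z_t(j)=(1,\chi_t)\oplus g_i(j),\qquad f_i(j,j',z)=z\oplus g_i(j)\oplus g_i(j'),
$$

where the $\chi_t$ are independent fair bits. Extend $f_i$ by the identity off the four outcomes, and let $\mathcal F=\{f_1,\dots,f_N\}$.

*Regret.* Draw $i$ uniformly. Until model $i$ is deployed, each observation is a one followed by a fresh fair bit, whatever $i$ is. So model $i$ is deployed within $T$ rounds with probability at most $T/N=1/2$. It has loss zero and every other model has loss one. The expected regret is therefore at least $T/2$.

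*Eluder dimension.* Let the truth be $f_{i^*}$. An $\alpha$-eluding sequence has $\alpha<1$, and all nonzero errors are at least $1/3$. So each of its maps errs on at most eight earlier queries. Greedy coloring with nine colors gives a subsequence, at least a ninth as long, in which each map errs on its own query and on no earlier one. It remains to choose $(r_{ij})$ so that all such subsequences are short.

Consider one of even length $n$. Its maps are distinct and differ from $f_{i^*}$. Whether a map errs on a query depends only on the edge $\{j,j'\}$, so its edges are distinct and none is a loop. The first $n/2$ edges touch at least $\sqrt n$ vertices, and hence contain a forest with at least $\sqrt n/2$ edges. Each of the last $n/2$ maps $f_i$ must satisfy

$$
r_{ij}\oplus r_{ij'}=r_{i^*j}\oplus r_{i^*j'}
$$

on every edge of this forest.

For a uniformly random matrix, this has probability at most $2^{-n^{3/2}/4}$. There are at most $N^{3n+1}$ choices of the truth, the maps and the edges. The union bound is below one once $\sqrt n>16\log_2N$. Hence some matrix gives $d_E=O(\log^2N)$ for every truth. ∎
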